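\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\sU}{\mathscr{U}}

\begin{document}
\title{Sequential Dynamic Pricing versus Its Static Baseline in the Mobile Social Data Market:\\ A Short Proof for Non-negative Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator that sells mobile social data can quote its prices once or revise them in every period. The main theorem of Xiong, Niyato, Wang, Han and Zhang states that their sequential dynamic pricing scheme dominates their static baseline in both revenue and total user utilities. Their proof evaluates the four totals as rational matrix expressions and then subtracts them. We give a proof that evaluates none of them. The baseline is the first period of the dynamic scheme, and one quadratic identity shows that each period gives the users at least half of what it gives the operator. As in the original model, demands are non-negative and social ties are symmetric and non-negative. As in the original proof, the congestion cost enters the total utilities once. Two-user examples show that the theorem fails if negative demands are admitted or if the congestion cost is counted once per user. Under the original boundedness assumption, and when every tie between distinct users is at least the congestion coefficient, we also show that the scheme achieves at least $4/3$ of the revenue and of the total utilities of the exact revenue-maximizing static policy.
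\end{abstract}

\section{Introduction}
The data that a mobile user spends on social services affects other users in two opposite ways. It makes the services more valuable to the user's friends, which is the \textit{network effect}. It also occupies shared radio resources, which is the \textit{congestion effect}. A Mobile Network Operator (MNO) has to weigh both when it sets prices. If the MNO may revise its prices over time, it is natural to ask whether its extra revenue comes at the expense of the users.

Xiong \textit{et al.}~\cite{xiong} answered this question for a sequential dynamic pricing scheme in a linear-quadratic market. Their main result~\cite[Theorem~3]{xiong} states that, under a boundedness assumption,
\[
\Pi_d\ge\Pi_s\qquad\text{and}\qquad \sU_d\ge\sU_s .
\]
Here $\Pi$ is the revenue, $\sU$ denotes the total utilities of the users, and the subscripts refer to the dynamic scheme and its static baseline. The proof in~\cite[Appendices~A--C]{xiong} estimates two spectral radii, sums matrix geometric series, and factors the two differences through long chains of products and inverses.

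We compare consecutive periods instead. Throughout, social ties are symmetric and non-negative, and the total utilities are those of~\cite[Appendix~C]{xiong}, in which congestion is counted once. Our contributions are the following.
\begin{itemize}
\item We prove both inequalities from one identity, using no matrix inverse, eigenvalue or series evaluation. The proof uses only the model's constraint that demands are non-negative. It holds for every horizon, and also when that constraint binds.
\item Under the boundedness assumption and the condition that every tie between distinct users is at least the congestion coefficient, both used in the original proof, we obtain two supplements. The scheme beats the exact revenue-maximizing static policy by a factor of at least $4/3$ in both measures. The dominance, without this factor, also holds for prices that depend on the visiting order.
\item We mark the limits of the theorem by exact examples. In particular, the boundedness assumption alone does not keep the closed-form demands of~\cite{xiong} non-negative, and the utility inequality can fail if negative values are accepted.
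\end{itemize}

Section~\ref{Sec:Related} discusses earlier work, and Section~\ref{Sec:Model} sets up the market. Section~\ref{Sec:Seq} contains the short proof, followed by the two supplements. Section~\ref{Sec:Eval} gives the examples, and Section~\ref{Sec:Conclusion} concludes.

\section{Related Works}\label{Sec:Related}
Static pricing of a divisible good with linear-quadratic network effects was analyzed by Candogan \textit{et al.}~\cite{candogan}. They showed that the optimal individual prices do not depend on the network when ties are symmetric. The exact static optimum used in Section~\ref{Sec:Exact} is their solution with congestion added. Sellers who approach buyers in sequence were studied in~\cite{hartline,zhou}, and multi-period pricing for forward-looking buyers in~\cite{makhdoumi}. Swapna \textit{et al.}~\cite{swapna} treated dynamic pricing of a divisible good without congestion. To our recollection, a sequential scheme and a comparison of the present type already appear there. We did not have that text at hand, so we compare proofs only with~\cite{xiong}.

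Network effects and congestion were combined in one-shot pricing games in~\cite{gong,zhang}. The dynamic model, the scheme and the dominance statement considered here are those of~\cite{xiong}, which is the closest work. The intuition that successive sales along a demand curve leave more surplus to the buyers is familiar from durable-goods monopoly~\cite{coase}. Two standard tools appear in our appendices: the minimum principle for M-matrices~\cite{berman}, and the energy identity of the proximal point iteration~\cite{rockafellar}, of which the scheme is an instance. We prove what we need of both, and no proof below relies on a cited result.

\section{System Model}\label{Sec:Model}
\subsection{Basic static model}
Each user $i\in\{1,\ldots,N\}$ chooses a demand $x_i\in[0,\infty)$. At the unit price $p_i$, its utility is
\begin{equation}\label{Eq:u}
u_i=a_ix_i-b_ix_i^2+\sum_{j}g_{ij}x_ix_j-\frac c2\Big(\sum_j x_j\Big)^2-p_ix_i ,
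\end{equation}
where $a_i,b_i>0$, $c\ge0$, $g_{ij}=g_{ji}\ge0$ and $g_{ii}=0$. Let $\mG=(g_{ij})$, let $\one$ be the all-ones vector, and put
\[
\mH=\mathrm{diag}(2b_i)+c\one\one^\top,\qquad \mD=\mathrm{diag}(2b_i+c),\qquad \mM=\mH-\mG .
\]
In the notation of~\cite{xiong}, $\mM=\mathbf\Lambda-\mG+\mathcal C$ and $\mM+\mD=2\mathbf\Lambda_c-\mG+\mathcal C$. Inequalities between vectors or matrices are entrywise. Since $\mD$ is the diagonal part of the non-negative matrix $\mH$, we have $\mH\ge\mD$.

By (\ref{Eq:u}), $\partial u_i/\partial x_i=(\va-\mM\vx)_i-p_i$, and $u_i$ is concave in $x_i$. Hence any profile $\vx\ge\zero$ is a Nash equilibrium at the prices $\va-\mM\vx$. Following~\cite[Appendix~C]{xiong}, the total utilities are the gross value
\begin{equation}\label{Eq:W}
W(\vx)=\va^\top\vx+\vx^\top\mG\vx-\tfrac12\vx^\top\mH\vx
\end{equation}
minus all payments. This convention counts the common congestion cost once.

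\subsection{Dynamic model extension}
Let $\vx^{(k)}$ be the demand in period $k$, and let $\vy^{(k)}=\vx^{(1)}+\cdots+\vx^{(k)}$, with $\vy^{(0)}=\zero$. As in~\cite[Appendix~C]{xiong}, the prices in period $k$ are
\begin{equation}\label{Eq:p}
\vp^{(k)}=\va-\mM\vy^{(k)} .
\end{equation}
After $k\ge0$ periods, the revenue and the total utilities are
\[
\Pi_k=\sum_{t=1}^k(\vp^{(t)})^\top\vx^{(t)},\qquad \sU_k=W(\vy^{(k)})-\Pi_k .
\]

The sequential scheme is specified in~\cite{xiong} by the \emph{closed form}
\begin{equation}\label{Eq:closed}
\vx^{(k)}=(\mM+\mD)^{-1}\big[\mD(\mM+\mD)^{-1}\big]^{k-1}\va .
\end{equation}
This says that $(\mM+\mD)\vx^{(1)}=\va$ and $(\mM+\mD)\vx^{(k+1)}=\mD\vx^{(k)}$. Since $\vp^{(0)}=\va$ and $\vp^{(k)}=\vp^{(k-1)}-\mM\vx^{(k)}$, induction gives $\mD\vx^{(k)}=\vp^{(k)}$ for all $k\ge1$. Demands cannot be negative, so we write this rule with the lower bound in place:
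\begin{equation}\label{Eq:rule}
\mD\vx^{(k)}=\max\{\vp^{(k)},\zero\},\qquad k\ge1 ,
\end{equation}
where the maximum is entrywise. We call a sequence satisfying (\ref{Eq:rule}) a \emph{run} of the scheme. The closed form is a run exactly when it consists of admissible, i.e., non-negative, demands. Section~\ref{Sec:Order} identifies (\ref{Eq:rule}) as the first-order condition of the MNO's problem in period $k$.

The static baseline, called the optimal static policy in~\cite{xiong}, sells $\widehat\vx=(\mM+\mD)^{-1}\va$ at the prices $\va-\mM\widehat\vx$. \emph{This is the first period of (\ref{Eq:closed}).} For any run, the quantities to be compared are therefore
\[
\Pi_s=\Pi_1,\qquad \sU_s=\sU_1,\qquad \Pi_d=\lim_{k\to\infty}\Pi_k,\qquad \sU_d=\lim_{k\to\infty}\sU_k .
\]

\section{Sequential Dynamic Pricing Scheme}\label{Sec:Seq}
\subsection{Dominance over the static baseline}
The boundedness assumption of~\cite{xiong} is needed only to identify the limits.

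\begin{assumption}\label{As:1}
$2b_i>\sum_j(g_{ij}-c)$ for every $i$. Equivalently, every entry of $\mM\one$ is positive.
\end{assumption}

\begin{theorem}\label{Th:main}
In the model of Section~\ref{Sec:Model}, the following statements hold.
\begin{enumerate}
\item Every run satisfies
\[
\sU_k-\sU_{k-1}\ \ge\ \tfrac12(\Pi_k-\Pi_{k-1})\ \ge\ 0\qquad\text{for all }k\ge1 .
\]
Hence $\Pi_d$ and $\sU_d$ exist in $[0,\infty]$, and $\Pi_d\ge\Pi_s$ and $\sU_d\ge\sU_s$.
\item If Assumption~\ref{As:1} holds and the run is given by (\ref{Eq:closed}), then $\vy^{(k)}$ converges to a vector $\vy$ with $\mM\vy=\va$. Both limits are then finite, and $\sU_d=W(\vy)-\Pi_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Because $\mG$ and $\mH$ are symmetric, all vectors $\vx,\vz$ satisfy
\begin{align*}
W(\vz+\vx)-W(\vz)&=\va^\top\vx+\vx^\top(2\mG-\mH)\vz+\vx^\top(\mG-\tfrac12\mH)\vx,\\
\big(\va-\mM(\vz+\vx)\big)^\top\vx&=\va^\top\vx+\vx^\top(\mG-\mH)\vz+\vx^\top(\mG-\mH)\vx .
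\end{align*}
Subtracting gives
\begin{equation}\label{Eq:key}
W(\vz+\vx)-W(\vz)-\big(\va-\mM(\vz+\vx)\big)^\top\vx=\tfrac12\vx^\top\mH\vx+\vx^\top\mG\vz .
\end{equation}
Take $\vx=\vx^{(k)}\ge\zero$ and $\vz=\vy^{(k-1)}\ge\zero$. The left side is $\sU_k-\sU_{k-1}$. The right side is at least $\frac12\vx^\top\mD\vx\ge0$, since $\mH\ge\mD$ and $\mG\ge\zero$. By (\ref{Eq:rule}), $\vx^\top\mD\vx=(\vp^{(k)})^\top\vx=\Pi_k-\Pi_{k-1}$.

2) Here $\vp^{(k)}=\mD\vx^{(k)}\ge\zero$, so summing the entries of (\ref{Eq:p}) gives $(\mM\one)^\top\vy^{(k)}\le\one^\top\va$. By Assumption~\ref{As:1}, the non-negative, non-decreasing sequence $\vy^{(k)}$ is bounded, and it has a limit $\vy$. Then $\vx^{(k)}\to\zero$, so $\va-\mM\vy=\lim\mD\vx^{(k)}=\zero$. Finally, the non-negative quantities $\Pi_k$ and $\sU_k$ have sum $W(\vy^{(k)})\to W(\vy)$.
\end{proof}

The limits in part 2) are the quantities compared in~\cite[Appendix~C]{xiong}. Thus \cite[Theorem~3]{xiong} is proved for every market in which its demands are admissible. In~\cite{xiong}, non-negativity is derived in Appendix~A, whose argument takes the entries $g_{ij}-c$ to be non-negative, although Assumption~\ref{As:1} does not say so. We state this condition explicitly and need it only off the diagonal.

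\begin{assumption}\label{As:2}
$g_{ij}\ge c$ whenever $i\ne j$. Equivalently, $\mM\le\mD$.
\end{assumption}

\begin{proposition}\label{Pr:sign}
Under Assumptions~\ref{As:1} and~\ref{As:2}, $\mM$ and $\mM+\mD$ are positive definite, and the closed form (\ref{Eq:closed}) is non-negative. It is therefore a run.
\end{proposition}
\begin{proof}
See Appendix~\ref{Ap:sign}.
\end{proof}

Theorem~\ref{Th:main} does not use Assumption~\ref{As:2}, and it also applies to runs in markets where congestion outweighs the ties. Without Assumption~\ref{As:2}, however, we do not claim that a run always exists. The next two subsections are supplements and play no part in the proof above.

\subsection{Comparison with the exact static optimum}\label{Sec:Exact}
The baseline $\widehat\vx$ need not maximize the one-period revenue. Let $\Pi_*$ be the maximum of $\vp^\top\vx$ over all price vectors $\vp$ and Nash equilibria $\vx$ at $\vp$. Let $\sU_*$ denote the total utilities at the maximizer.

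\begin{theorem}\label{Th:exact}
Under Assumptions~\ref{As:1} and~\ref{As:2}, the run (\ref{Eq:closed}) with the prices (\ref{Eq:p}) satisfies
\[
\Pi_d\ge\tfrac43\Pi_*\qquad\text{and}\qquad\sU_d\ge\tfrac43\sU_* .
\]
Both are equalities when $N=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{Ap:exact}.
\end{proof}

\subsection{Prices that depend on the visiting order}\label{Sec:Order}
The proof in~\cite{xiong} uses the prices (\ref{Eq:p}), whereas Algorithm~1 of that paper quotes each price at the moment of the visit. At that moment the later users have not yet bought, so the price that induces the demand $x_i^{(k)}$ is
\begin{equation}\label{Eq:q}
q_i^{(k)}=p_i^{(k)}-\sum_{j\text{ visited after }i}(g_{ij}-c)x_j^{(k)} .
\end{equation}
This is Step~4 of that algorithm with the terms $-cx_i^{(k)}-c\sum_{j\ne i}y_j^{(k-1)}$ restored. They are absent from the printed formula, but (\ref{Eq:u}) requires them.

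Each pair of users occurs once in $\sum_iq_i^{(k)}x_i^{(k)}$. In any order, selling $\vx$ in period $k$ therefore earns
\begin{equation}\label{Eq:R}
(\vp^{(k-1)}-\mM\vx)^\top\vx-\tfrac12\vx^\top(\mD-\mM)\vx .
\end{equation}
The gradient of (\ref{Eq:R}) at $\vx^{(k)}$ is $\vp^{(k)}-\mD\vx^{(k)}$. Thus (\ref{Eq:rule}) is the first-order condition for maximizing (\ref{Eq:R}) over $\vx\ge\zero$.

\begin{proposition}\label{Pr:order}
Let Assumptions~\ref{As:1} and~\ref{As:2} hold. If the demands (\ref{Eq:closed}) are sold at the prices (\ref{Eq:q}), in arbitrary visiting orders, then the resulting revenue $\Pi_d'$ and total utilities $\sU_d'$ satisfy
\[
\Pi_d'\ge\Pi_*\ge\Pi_s\qquad\text{and}\qquad\sU_d'\ge\sU_d\ge\max\{\sU_s,\sU_*\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{Ap:order}.
\end{proof}

\section{Performance Evaluation}\label{Sec:Eval}
Table~\ref{Tab} lists exact values for three small markets. Each has $b_i=1/2$ for all $i$, satisfies Assumption~\ref{As:1}, and is priced by (\ref{Eq:p}).

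\begin{table}[ht]
\centering
\caption{Static baseline and sequential scheme in three markets.}\label{Tab}
\begin{tabular}{lcccc}
\toprule
 & $\Pi_s$ & $\Pi_d$ & $\sU_s$ & $\sU_d$\\
\midrule
Market 1, closed form (not a run) & $488$ & $4920/7$ & $277$ & $1555/7$\\
Market 1, run & $488$ & $1948/3$ & $277$ & $1106/3$\\
Market 2 & $4$ & $16/3$ & $3$ & $20/3$\\
Market 3 & $1800$ & $1960$ & $2250$ & $2450$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Negative demands}
Market 1 has $N=2$, $\va=(90,30)^\top$, $c=3$ and $g_{12}=1$. The closed form is
\[
\vx^{(k)}=6(2/5)^{k-1}(1,1)^\top+5(2/3)^{k-1}(1,-1)^\top ,
\]
so $x_2^{(2)}=-14/15$. Summing it regardless gives $\vy=(25,-5)^\top$, $W(\vy)=925$ and $\sU_d=1555/7<277=\sU_s$. Hence \cite[Theorem~3]{xiong} is false if it is read as a statement about formula (\ref{Eq:closed}) with negative demands allowed.

The same market has the run $\vx^{(1)}=(11,1)^\top$, $\vx^{(k)}=(11\cdot2^{1-k},0)^\top$ for $k\ge2$. Both inequalities hold for this run, as Theorem~\ref{Th:main} guarantees.

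\subsection{Counting the congestion cost}
Market 2 has $N=2$, $a_i=4$ and $c=g_{12}=1$, so Assumption~\ref{As:2} holds and $\vx^{(k)}=2^{1-k}\one$. Adding up the two utilities (\ref{Eq:u}) literally would count the congestion cost twice. This would lower $\sU_s$ to $3-2=1$ and $\sU_d$ to $20/3-8=-4/3$, reversing the inequality. The convention (\ref{Eq:W}) of the original proof thus cannot be replaced by the literal sum.

\subsection{Strong congestion}
Market 3 has $N=4$, $a_i=105$, $c=1$ and no social ties. Assumption~\ref{As:2} fails, but the closed form $\vx^{(k)}=15(2/7)^{k-1}\one$ is a run, so Theorem~\ref{Th:main} applies. However, the static prices $\va/2$ sell $21/2$ units to each user and earn $2205>\Pi_d$. Assumption~\ref{As:2} therefore cannot simply be dropped from Theorem~\ref{Th:exact}.

\section{Conclusion}\label{Sec:Conclusion}
We have reduced the dominance theorem of~\cite{xiong} to the identity (\ref{Eq:key}). With non-negative demands, symmetric non-negative ties and congestion counted once, no period of the sequential scheme lowers the revenue or the total utilities. The static baseline is the same scheme stopped after one period. Under Assumptions~\ref{As:1} and~\ref{As:2}, similar accounting gives a sharp factor of $4/3$ over the exact static optimum.

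\appendices
\section{Proof of Proposition~\ref{Pr:sign}}\label{Ap:sign}
\begin{proof}
For $\vz\ne\zero$, the two assumptions give
\[
\vz^\top\mM\vz=\sum_i(\mM\one)_iz_i^2+\sum_{i<j}(g_{ij}-c)(z_i-z_j)^2>0 .
\]
So $\mM$ and $\mM+\mD$ are positive definite. Suppose that $(\mM+\mD)\vx\ge\zero$, and let $x_i$ be a smallest entry of $\vx$. The off-diagonal entries of $\mM+\mD$ are non-positive, so
\[
0\le\big((\mM+\mD)\vx\big)_i\le x_i\big((\mM+\mD)\one\big)_i .
\]
The last factor is positive, whence $\vx\ge\zero$. Apply this to $(\mM+\mD)\vx^{(1)}=\va$, and then inductively to $(\mM+\mD)\vx^{(k+1)}=\mD\vx^{(k)}$.
\end{proof}

\section{Proof of Theorem~\ref{Th:exact}}\label{Ap:exact}
\begin{proof}
By Proposition~\ref{Pr:sign} and Theorem~\ref{Th:main}, $\vy^{(k)}\to\vy\ge\zero$ with $\mM\vy=\va$. At any static equilibrium, $p_i=(\va-\mM\vx)_i$ whenever $x_i>0$. Therefore
\[
\vp^\top\vx=\va^\top\vx-\vx^\top\mM\vx=\tfrac14\va^\top\vy-(\vx-\tfrac12\vy)^\top\mM(\vx-\tfrac12\vy).
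\]
The unique maximizing demand is $\vy/2$, which is an equilibrium at the prices $\va/2$. So $\Pi_*=\frac14\va^\top\vy$.

\emph{Revenue.} Let $V(\vz)=\va^\top\vz-\frac12\vz^\top\mM\vz$, so that $V(\vy)=2\Pi_*$. Expanding gives
\[
V(\vy^{(k)})-V(\vy^{(k-1)})=(\vp^{(k)})^\top\vx^{(k)}+\tfrac12(\vx^{(k)})^\top\mM\vx^{(k)} .
\]
Put $S=\sum_{k\ge1}(\vx^{(k)})^\top\mM\vx^{(k)}$ and sum over $k$. Since $\mM$ is positive definite, $\mM\le\mD$ and $\vx^{(k)}\ge\zero$, we obtain
\begin{equation}\label{Eq:S}
2\Pi_*=\Pi_d+\tfrac12S,\qquad 0\le S\le\Pi_d .
\end{equation}
Hence $2\Pi_*\le\frac32\Pi_d$.

\emph{Utilities.} Use (\ref{Eq:key}) with $\vz=\zero$. The choices $\vx=\vy/2$ and $\vx=\vy$ give $\sU_*=\frac18\vy^\top\mH\vy$ and $W(\vy)=\frac12\vy^\top\mH\vy$. Summing the inequality of Theorem~\ref{Th:main} over $k$ gives $\Pi_d\le2\sU_d$. Hence
\[
4\sU_*=W(\vy)=\sU_d+\Pi_d\le3\sU_d .
\]

When $N=1$, we have $\mG=\zero$ and $\mM=\mH=\mD$. Then $S=\Pi_d=2\sU_d$, and both bounds are equalities.
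\end{proof}

\section{Proof of Proposition~\ref{Pr:order}}\label{Ap:order}
\begin{proof}
Since $\vp^{(k)}=\mD\vx^{(k)}$, the revenue (\ref{Eq:R}) of period $k$ equals $\frac12(\vx^{(k)})^\top(\mD+\mM)\vx^{(k)}$. Thus $\Pi_d'=\frac12(\Pi_d+S)$, and (\ref{Eq:S}) gives $\Pi_*\le\Pi_d'\le\Pi_d$. The baseline is a static equilibrium, so $\Pi_s\le\Pi_*$. Finally, $\sU_d'=W(\vy)-\Pi_d'\ge\sU_d$, and $\sU_d\ge\max\{\sU_s,\sU_*\}$ by Theorems~\ref{Th:main} and~\ref{Th:exact}, as $\sU_*\ge0$.
\end{proof}

\end{document}
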